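\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{lm}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the Gaussian linear approximation\\ of the Shapley effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Broto, Bachoc, Depecker and Martinez proved that the Shapley effects of a smooth
function of an empirical mean converge to those of a linear model with Gaussian
inputs. Their proof compares conditional densities by means of the local limit
theorem. We give a short, self-contained proof that uses no limit theorem, no
Fourier analysis and no conditional density. It rests on the fact that the
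first-order Sobol indices of independent inputs add up to at most one. The proof
also gives the rate $O(n^{-1/3})$ and does not need the density of the summands
to be bounded. Their rate for Gaussian inputs with small variances follows in a
few more lines.
\end{abstract}

\section{Introduction}

The Shapley effects, introduced in sensitivity analysis by Owen \cite{Owe14},
share the variance of an output $f(X_1,\ldots,X_p)$ among inputs that may be
dependent. Their general estimators \cite{SNS16,BBD20} are expensive, whereas a
closed formula is available for a linear model with Gaussian inputs \cite{OP17}.

Broto, Bachoc, Depecker and Martinez \cite{BBDM20} justified the use of this
formula for a non-linear $f$ in two settings. In their Proposition~1, the inputs
are Gaussian with small variances. In their Proposition~5, which we regard as
their main theorem, the input vector is the empirical mean of a non-Gaussian
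sample. The proof of that theorem takes six subsections. It uses Proposition~1,
Rosenthal's inequality, a truncation to compact sets, and a comparison of
conditional densities based on the multivariate local limit theorem
\cite[Theorem~19.1]{BR86}. We know of no other published proof.

This paper proves both propositions in full. The new argument concerns the
empirical mean, and it never compares the law of the input with a Gaussian law.

First, the Gaussian linear formula is what one obtains, for any input law, by
linearizing $f$ and replacing conditional expectations by linear regressions. One
variance identity therefore reduces the problem to showing that a regression
residual has a small conditional expectation (Lemma~\ref{lm_reduction}).

Second, a single summand explains at most a fraction $1/n$ of the variance of a
function of an i.i.d.\ sum $A_n$. For bounded $g$, this forces the first
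differences of $x\mapsto\E(g(x+A_n))$ to be $O(n^{-1/2})$
(Lemma~\ref{lm_shift}). Cutting the sum in two shows that the second differences
are $O(1/n)$. So this function is nearly affine, and a regression residual is
orthogonal to affine functions (Lemma~\ref{lm_residual}). Beyond calculus, the
only tools are H\"older's inequality and the continuity of translations in $L^1$.

Several of these ideas come from earlier work. The passage through closed Sobol
indices and the parity argument for Gaussian inputs are those of \cite{BBDM20}, so
our treatment of the Gaussian case is a condensed form of theirs. The bound $1/n$
is a case of the inequality of Dembo, Kagan and Shepp \cite{DKS01}. The estimate
of Lemma~\ref{lm_shift} is classical. It is usually obtained by coupling
\cite{Lin92} or by extracting a smooth component \cite[Lemma~2.3]{Xia16}. Our
derivation is closer to the entropy argument of \cite{BDKY15} and to
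\cite[Theorem~3.6]{RR15}. Cutting a sum to bound second differences is standard
for integer-valued variables \cite[Lemma~3.4]{RR15}. Johnson and Barron
\cite{JB04} exploit the principle that a nearly additive function of a sum is
nearly linear, assuming finite Fisher information and a Poincar\'e inequality (see
also \cite{Joh19}). For the asymptotics of conditioning on a sum, see
\cite{Zab80,Hol81,Zab93}. None of these results is assumed below.

Section~\ref{sec_shapley} fixes the notation. Sections~\ref{sec_gauss}
and~\ref{sec_mean} state the results for Gaussian inputs and for an empirical
mean, and Section~\ref{sec_conclu} concludes. The appendices contain the complete
proofs. The main theorem needs only Appendices~\ref{app_common}
and~\ref{app_mean}.

\section{The Shapley effects}\label{sec_shapley}

Let $X$ be a random vector in $\R^p$ and let $f:\R^p\to\R$ be a Borel function
with $0<\V(f(X))<+\infty$. For $u\subset[1:p]$, put $X_u:=(X_i)_{i\in u}$. The
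closed Sobol indices and the Shapley effects are
\begin{equation}\label{eq_shapley}
S^{cl}_u:=\frac{\V(\E(f(X)|X_u))}{\V(f(X))},\qquad
\eta_i(X,f):=\sum_{u\subset[1:p]\setminus\{i\}}
\frac{S^{cl}_{u\cup\{i\}}-S^{cl}_u}{p\binom{p-1}{|u|}}.
\end{equation}
The weights in this sum add up to one. We write
$\eta(X,f):=(\eta_i(X,f))_{i\in[1:p]}$.

Let $Z$ be any centred random vector with a positive definite covariance matrix
$\Gamma$, and let $\beta\in\R^p\setminus\{0\}$. The linear regression of
$\beta^TZ$ on $Z_u$ and its residual are
\begin{equation}\label{eq_regression}
L_u:=(\Gamma\beta)_u^T\,\Gamma_{u,u}^{-1}Z_u,\qquad N_u:=\beta^TZ-L_u,
\end{equation}
with $L_\emptyset:=0$. Thus $\E(N_u)=0$ and $\E(N_uZ_u)=0$. The variances
\[
v_u:=\V(L_u)=(\Gamma\beta)_u^T\,\Gamma_{u,u}^{-1}(\Gamma\beta)_u,\qquad
v:=v_{[1:p]}=\beta^T\Gamma\beta
\]
depend on $\beta$ and $\Gamma$ only.

If $Z$ is Gaussian, then $N_u$ is independent of $Z_u$, so
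$\E(\beta^TZ|Z_u)=L_u$. Hence an affine model with gradient $\beta$ and Gaussian
inputs of covariance $\Gamma$ has $S_u^{cl}=v_u/v$. We denote its vector of
Shapley effects by $\eta^G(\beta,\Gamma)$. This vector is continuous in
$(\beta,\Gamma)$, and it is unchanged when $\Gamma$ is multiplied by a positive
number.

From now on, as in \cite{BBDM20}, $f$ is subpolynomial: for some $k\in\N$ and
$C<+\infty$,
\begin{equation}\label{eq_growth}
|f(x)|\leq C(1+\|x\|^k)\qquad\text{for all }x\in\R^p.
\end{equation}

\section{Approximation for Gaussian inputs}\label{sec_gauss}

\subsection{Setting}

We start with Gaussian inputs that concentrate around a point $\mu\in\R^p$.

\begin{assumption}\label{assum}
We have $X^{\{n\}}\sim\mathcal N(\mu^{\{n\}},\Sigma^{\{n\}})$ with
$\mu^{\{n\}}\to\mu$. For some sequence $a^{\{n\}}\to+\infty$, the eigenvalues of
$a^{\{n\}}\Sigma^{\{n\}}$ stay in a compact subset of $(0,+\infty)$.
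\end{assumption}

\subsection{Theoretical result}

The first-order Taylor polynomial of $f$ at $\mu^{\{n\}}$ has Shapley effects
$\eta^G(\nabla f(\mu^{\{n\}}),\Sigma^{\{n\}})$. The next statement is therefore
\cite[Proposition~1]{BBDM20}.

\begin{prop}\label{prop_gauss}
Suppose that Assumption~\ref{assum} and \eqref{eq_growth} hold, that $f$ is
$\mathcal C^3$ near $\mu$ and that $\nabla f(\mu)\neq0$. Then
\[
\big\|\eta(X^{\{n\}},f)-\eta^G(\nabla f(\mu^{\{n\}}),\Sigma^{\{n\}})\big\|
=O\big(1/a^{\{n\}}\big).
\]
\end{prop}

Propositions~2 to~4 of \cite{BBDM20} compare Gaussian linear models with one
another. We neither use nor revisit them.

\section{Approximation for an empirical mean}\label{sec_mean}

\subsection{Theoretical results}

Let $(U^{(l)})_{l\geq1}$ be i.i.d.\ copies of a random vector $U$ in $\R^p$ with
mean $\mu$ and covariance matrix $\Sigma$, and let
\[
\widehat X^{\{n\}}:=\frac1n\sum_{l=1}^nU^{(l)}.
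\]
When $U$ has a density, it is not carried by a hyperplane, so $\Sigma$ is positive
definite.

\begin{prop}[Main theorem]\label{prop_mean}
Suppose that \eqref{eq_growth} holds, that $f$ is $\mathcal C^2$ near $\mu$ and
that $\nabla f(\mu)\neq0$. Let $r:=\max(2,k)$. If $U$ has a density and
$\E(\|U\|^{2r})<+\infty$, then
\[
\big\|\eta(\widehat X^{\{n\}},f)-\eta^G(\nabla f(\mu),\Sigma)\big\|=O(n^{-1/3}).
\]
\end{prop}

\begin{rmk}
Proposition~5 of \cite{BBDM20} states that this difference tends to $0$ when $f$
is $\mathcal C^3$ near $\mu$, the density is bounded, $k\geq1$ and
$\E(\|U\|^{4k})<+\infty$. Since $2r\leq4k$ for $k\geq 1$, it is contained in
Proposition~\ref{prop_mean}.
\end{rmk}

The parameters of the limit may be estimated. With empirical estimators of $\mu$
and $\Sigma$, the following gives \cite[Corollary~3]{BBDM20}. Here
$(e_1,\ldots,e_p)$ is the canonical basis of $\R^p$.

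\begin{corol}\label{corol}
Under the assumptions of Proposition~\ref{prop_mean}, let the random vectors
$\widehat\mu^{\{n\}}$ and the random symmetric matrices $\widehat\Sigma^{\{n\}}$
converge almost surely to $\mu$ and $\Sigma$. For positive steps
$h_i^{\{n\}}\to0$, put
\[
\widehat\beta_i^{\{n\}}:=
\frac{f(\widehat\mu^{\{n\}}+h_i^{\{n\}}e_i)-f(\widehat\mu^{\{n\}}-h_i^{\{n\}}e_i)}
{2h_i^{\{n\}}},\qquad i\in[1:p].
\]
Then
$\eta(\widehat X^{\{n\}},f)-\eta^G(\widehat\beta^{\{n\}},\widehat\Sigma^{\{n\}})\to0$
almost surely.
\end{corol}

\subsection{The role of the density}

The density assumption cannot simply be deleted, so the ordinary central limit
theorem would not suffice. Take $U=(V,V^2)$ with $V$ uniform on
$\{0,1,\sqrt2\}$, and $f(x)=x_2$. Since $\sqrt2$ is irrational,
$\widehat X_1^{\{n\}}$ determines how many times each value was drawn, and hence
determines $\widehat X_2^{\{n\}}$. Thus $\eta_1(\widehat X^{\{n\}},f)=1/2$ for all
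$n$. The three values of $U$ are not collinear, so $\Sigma$ is positive definite
and $\eta_1^G(e_2,\Sigma)=\operatorname{corr}(V,V^2)^2/2<1/2$.

\section{Conclusion}\label{sec_conclu}

The Gaussian linear formula applies to an empirical mean because conditional
expectations between its coordinates are asymptotically linear. This property can
be proved directly, with no approximation of densities. We do not claim that the
exponent $1/3$ is optimal. It comes from an interpolation between $L^1$ and $L^4$
at the end of the proof, and Proposition~\ref{prop_gauss} suggests asking whether
the rate $1/n$ holds for $\mathcal C^3$ models.

\appendix
\section*{Appendices}

The symbol $C_{\sup}$ stands for a finite constant, independent of $n$, that may
differ from one occurrence to the next.

\section{Reduction common to both settings}\label{app_common}

In both settings, we write the input and the output as
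\begin{equation}\label{eq_scaling}
X=m+\varepsilon Z,\qquad f(X)=f(m)+\varepsilon(\beta^TZ+R),\qquad
\beta:=\nabla f(m)\neq0.
\end{equation}
Here $0<\varepsilon\leq1$, the vector $Z$ is centred with positive definite
covariance matrix $\Gamma$, and the second equality defines $R$. We keep the
notation $L_u,N_u,v_u,v$ of Section~\ref{sec_shapley}.

\begin{lm}\label{lm_reduction}
Let
\[
\delta:=\E(R^2)+\max_{u\subset[1:p]}
\Big(|\E(L_uR)|+\E\big(\E(N_u|Z_u)^2\big)\Big).
\]
If $2\delta<v$, then $\V(f(X))>0$ and
$|\eta_i(X,f)-\eta_i^G(\beta,\Gamma)|\leq8\delta/v$ for all $i$.
\end{lm}

\begin{proof}
Let $c_u:=\varepsilon^{-2}\V(\E(f(X)|X_u))$ and $c:=c_{[1:p]}$. Since $L_u$ is a
centred function of $Z_u$ and is orthogonal to $N_u$,
\[
c_u=\V\big(L_u+\E(N_u+R|Z_u)\big)=v_u+2\E(L_uR)+\V\big(\E(N_u+R|Z_u)\big).
\]
Hence $|c_u-v_u|\leq2\delta$, and in particular $c>0$. As $0\leq c_u\leq c$,
\[
\Big|\frac{c_u}{c}-\frac{v_u}{v}\Big|
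\leq\frac{c_u}{c}\,\frac{|v-c|}{v}+\frac{|c_u-v_u|}{v}\leq\frac{4\delta}{v}.
\]
By \eqref{eq_shapley}, a Shapley effect is an average of differences of two such
ratios.
\end{proof}

The remainder $R$ is controlled by Taylor's formula. Let $f$ be $\mathcal C^j$
near $\mu$, with $j\in\{2,3\}$, and let $T_m$ be the Taylor polynomial of degree
$j-1$ of $h\mapsto f(m+h)$ at $0$. Then, uniformly for $m$ near $\mu$,
\begin{equation}\label{eq_taylor}
|f(m+h)-T_m(h)|\leq C_{\sup}\big(\|h\|^j+\|h\|^{\max(j,k)}\big)
\qquad\text{for all }h\in\R^p.
\end{equation}
Indeed, on a small fixed ball around $0$ this is Taylor's inequality. Outside that
ball, both $|T_m(h)|$ and, by \eqref{eq_growth}, $|f(m+h)|$ are at most
$C_{\sup}\|h\|^{\max(j,k)}$.

\section{Proof for Section~\ref{sec_gauss}}

\begin{proof}[Proof of Proposition~\ref{prop_gauss}]
For large $n$, use \eqref{eq_scaling} with $X=X^{\{n\}}$, $m=\mu^{\{n\}}$ and
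$\varepsilon^2=1/a^{\{n\}}$, so that $\Gamma=a^{\{n\}}\Sigma^{\{n\}}$. Each moment
of $Z$ is bounded in $n$, and $v$ stays away from $0$ and $+\infty$. Since $Z$ is
Gaussian, $\E(N_u|Z_u)=0$. By \eqref{eq_taylor} with $j=3$,
\[
R=\frac{\varepsilon}{2}Z^TD^2f(m)Z+R',\qquad \E(R'^2)=O(\varepsilon^4),
\]
so $\E(R^2)=O(\varepsilon^2)$. The product of $L_u$ and the quadratic term is an
odd function of $Z$, and so has mean zero. Therefore
$|\E(L_uR)|=|\E(L_uR')|\leq\sqrt{v\,\E(R'^2)}=O(\varepsilon^2)$. Thus
$\delta=O(\varepsilon^2)$, and Lemma~\ref{lm_reduction} applies.
\end{proof}

\section{Proofs for Section~\ref{sec_mean}}\label{app_mean}

\subsection{Conditioning on a sum}

Let $(V^{(l)},W^{(l)})_{l\geq1}$ be i.i.d.\ copies of a pair $(V,W)$ in
$\R^d\times\R$, where $V$ has a density $\rho$. Put $A_n:=\sum_{l=1}^nV^{(l)}$ and
$B_n:=\sum_{l=1}^nW^{(l)}$, with $A_0:=0$. For a bounded Borel function $g$ on
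$\R^d$, let $\|g\|_\infty:=\sup_z|g(z)|$ and
\[
P_ng(z):=\E(g(z+A_n)),\qquad \Delta_xg(z):=g(z+x)-g(z).
\]
All these operators commute, and $P_{i+j}=P_iP_j$.

\begin{lm}\label{lm_shift}
For all $n\geq1$, $x\in\R^d$ and bounded Borel $g$,
\[
\|\Delta_xP_ng\|_\infty\leq C_{\sup}\frac{1+\|x\|}{\sqrt n}\,\|g\|_\infty,
\]
where $C_{\sup}$ depends only on $\rho$.
\end{lm}

\begin{proof}
Assume $\|g\|_\infty\leq1$ and let $G:=P_{n-1}g$. Fix $z$ and let $Y:=g(z+A_n)$.
The variables $Y_l:=\E(Y|V^{(l)})=G(z+V^{(l)})$, $l\in[1:n]$, are i.i.d., with
mean $P_ng(z)$ and variance $\sigma^2=\cov(Y,Y_l)$. By the Cauchy--Schwarz
inequality, $n\sigma^2=\cov(Y,\sum_lY_l)\leq\sqrt n\,\sigma$. Hence
\[
\int|G(y)-P_ng(z)|\,\rho(y-z)\,dy=\E|Y_1-\E(Y_1)|\leq\sigma\leq\frac1{\sqrt n}.
\]
The function $G$ does not depend on $z$. Adding this bound at $z$ and at $z+x$,
the triangle inequality gives
\[
|P_ng(z+x)-P_ng(z)|\int\min\big(\rho(y),\rho(y-x)\big)\,dy\leq\frac2{\sqrt n}.
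\]
The integral equals $1-\frac12\|\rho-\rho(\cdot-x)\|_{L^1}$. By continuity of
translations in $L^1$, there is $t>0$ such that it is at least $1/2$ whenever
$\|x\|\leq t$. For these $x$, we get $\|\Delta_xP_ng\|_\infty\leq4/\sqrt n$. An
arbitrary $x$ is a sum of at most $1+\|x\|/t$ such vectors.
\end{proof}

\begin{lm}\label{lm_residual}
If $\E(|W|(1+\|V\|)^2)<+\infty$, $\E(W)=0$ and $\E(WV)=0$, then
$\E|\E(B_n|A_n)|$ is bounded in $n$.
\end{lm}

\begin{proof}
Let $n\geq3$. Choose a Borel function $g$ with $\|g\|_\infty\leq1$ such that
$g(A_n)$ is the sign of $\E(B_n|A_n)$, and let $G:=P_{n-1}g$. Then
\begin{equation}\label{eq_duality}
\E|\E(B_n|A_n)|=\E(B_n\,g(A_n))=n\,\E(W\,G(V)).
\end{equation}

We show that $G$ is nearly affine. Write $n-1=i+j$ with integers $i,j\geq n/4$, so
that $\Delta_x\Delta_yG=(\Delta_xP_i)(\Delta_yP_j)g$. By Lemma~\ref{lm_shift},
applied twice, the second difference $Q(x,y):=G(x+y)-G(x)-G(y)+G(0)$ satisfies
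\[
|Q(x,y)|\leq\frac{C_{\sup}}{n}(1+\|x\|)(1+\|y\|).
\]
Let $\xi\sim\mathcal N(0,I_d)$ and $H(x):=\E(G(x+\xi))$. Differentiating the
density of $x+\xi$ shows that $H$ is smooth, with
$\nabla H(x)=\E(\xi\,G(x+\xi))$. As $\E(\xi)=0$,
\begin{align*}
\nabla H(x)-\nabla H(0)&=\E(\xi\,Q(x,\xi)),\\
(H-G)(x)-(H-G)(0)&=\E(Q(x,\xi)).
\end{align*}
Both right-hand sides have norm at most $C_{\sup}(1+\|x\|)/n$. Integrating the
first identity along the segment $[0,x]$ and subtracting the second, we obtain
\[
|G(x)-G(0)-\nabla H(0)^Tx|\leq\frac{C_{\sup}}{n}(1+\|x\|)^2.
\]
Since $W$ is orthogonal to every affine function of $V$, the right-hand side of
\eqref{eq_duality} is at most $C_{\sup}\E(|W|(1+\|V\|)^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_mean}}

Use \eqref{eq_scaling} with $X=\widehat X^{\{n\}}$, $m=\mu$ and
$\varepsilon=n^{-1/2}$. Then $Z=n^{-1/2}\sum_{l=1}^n(U^{(l)}-\mu)$, and
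$\Gamma=\Sigma$, $\beta$ and $v>0$ do not depend on $n$.

We have $\E(\|Z\|^{2r})\leq C_{\sup}$. To see this, expand the $2r$-th power of a
coordinate of $\sqrt n\,Z$. A product in which some index $l$ occurs exactly once
has mean zero. There remain $O(n^r)$ products, whose means are bounded by
$\E(\|U-\mu\|^{2r})$ by H\"older's inequality. So \eqref{eq_taylor} with $j=2$
gives
\[
\E(R^2)=O(1/n),\qquad |\E(L_uR)|\leq\sqrt{v\,\E(R^2)}=O(n^{-1/2}).
\]

It remains to bound $M:=\E(N_u|Z_u)$, which is zero if $u=\emptyset$. Let
$u\neq\emptyset$. By \eqref{eq_regression}, $N_u=w^TZ$ for a vector $w$ that does
not depend on $n$. Put $V:=(U-\mu)_u$ and $W:=w^T(U-\mu)$. Then $V$ has a density,
$V$ and $W$ have fourth moments, and $\E(W)=0$. Moreover $\E(WV)=\E(N_uZ_u)=0$,
because $U$ and $Z$ have the same covariance matrix. Since
$(Z_u,N_u)=(A_n,B_n)/\sqrt n$, Lemma~\ref{lm_residual} gives $\E|M|=O(n^{-1/2})$.
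Also $\E(M^4)\leq\E(N_u^4)\leq C_{\sup}$. By H\"older's inequality,
\[
\E(M^2)\leq(\E|M|)^{2/3}\,\big(\E(M^4)\big)^{1/3}=O(n^{-1/3}).
\]
Thus $\delta=O(n^{-1/3})$, and Lemma~\ref{lm_reduction} applies. \qed

\subsection{Proof of Corollary~\ref{corol}}

By the mean value theorem and the continuity of $\nabla f$ near $\mu$, we have
$\widehat\beta^{\{n\}}\to\nabla f(\mu)$ almost surely. Hence, almost surely,
$\eta^G(\widehat\beta^{\{n\}},\widehat\Sigma^{\{n\}})$ is defined for large $n$
and, by continuity of $\eta^G$, tends to $\eta^G(\nabla f(\mu),\Sigma)$. By
Proposition~\ref{prop_mean}, $\eta(\widehat X^{\{n\}},f)$ has the same limit. \qed

\end{document}
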